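# Reducing Heteroscedastic Noise to Gaussian Noise in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of estimating a $d$-dimensional parameter from $n$ observations with bounded noise of unknown law, in such a way that the error is Gaussian with a known covariance. Once this is done, any method designed for Gaussian noise applies, whatever the loss. For vectors of length $O(\sqrt d)$ and covariance at most $I$, the central limit theorem needs $n\gg d^2$ in general. We give a randomly weighted average that needs only $n\ge d\operatorname{polylog}(n/\delta)$. Its law is within total variation distance $\delta$ of $\mathcal N(\mu,(1+\varepsilon)I/n)$, where $\varepsilon$ is of order $(d/n)^{1/3}$ up to logarithms. We prove that this rate is optimal for polynomially small $\delta$. We then treat heteroscedastic linear regression on any fixed design with inverse polylogarithmic leverages, without repeated observations. The results are illustrated on active learning of several means.

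*Key words:* active learning, heteroscedastic noise, regression, comparison of experiments, Gaussian approximation

## 1. Introduction

Consider a laboratory that wants to learn how the quality of a product depends on many settings. It chooses the settings of each trial and records a score between zero and one. Both the spread and the shape of the noise change with the settings. The laboratory may want to rank the settings, to test which ones matter, or to report a confidence region. Good methods exist for all these tasks when the noise is Gaussian with known variance. It is natural to ask how many extra trials are needed when it is not.

Antos, Grover and Szepesvári [1] studied $K$ unrelated options with unknown variances $\sigma_k^2$, under the largest mean squared error. They showed that an active learner approaches the loss $\Sigma^2/n$ of the best static allocation, where $\Sigma^2=\sum_k\sigma_k^2$. They left open what happens for other losses and for richer regression models. We approach the two questions together, by making the error itself Gaussian.

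The formal goal is as follows. Throughout, $Z$ (with or without indices) is a fresh standard normal vector.

**Definition.** A random vector $\hat\mu$ and a random positive semidefinite matrix $\hat S$ form a *$\delta$-Gaussian estimate* of $\mu$ if the law of $(\hat\mu,\hat S)$ is within total variation distance $\delta$ of the law of $(\mu+\hat S^{1/2}Z,\hat S)$, with $Z$ independent of $\hat S$.

Any procedure run on such an estimate has its Gaussian risk, up to $\delta$, for every loss with values in $[0,1]$. We want $\delta$ to be tiny and $\hat S$ to be close to the covariance of the usual linear estimator.

The obvious candidate is the sample mean $\bar X$, but it fails in high dimension. Let the observations be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. The sum of the cubed coordinates of $\sqrt n(\bar X-\mu)$ has mean about $d^{3/2}/\sqrt n$, while for a standard normal vector this sum is of order $\sqrt d$. The skewness is thus negligible only when $n\gg d^2$, and adding independent Gaussian noise does not change it. Nor can one simply repair the coordinates one at a time. They are dependent in an unknown way, and giving each its own sample costs a factor of $d$.

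In this paper we show that a nearly linear number of observations suffices. Our estimator gives a few randomly chosen observations a large random weight. It then adds Gaussian noise whose covariance depends on the data.

## 2. The Algorithm

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. Given $0<\gamma\le1/20$ and $\ell\ge1$, put
$$\zeta=\frac{\gamma}{4\ell},\qquad R=\frac{2\ell}{\zeta^2},\qquad p=2\zeta^3,\qquad b=\zeta R .$$
Thus $pR=\gamma$, $b^2/(2R)=\ell$ and $1/(R-1)\le\zeta^2$. Let
$$q(w)=(1+w/R)\,\varphi_R(w)-(1-p)\,\varphi_{R-1}(w-1).$$
This function is positive on $[-b,b]$ (Lemma 3). A *multiplier* is a random pair $(W,V)$ with the following law:

- With probability $1-p$, $(W,V)=(1,1)$.
- With probability $p$, $V=R$ and $W$ has density proportional to $q$ on $[-b,b]$.

This law does not depend on the data, and $\mathbb E V\le1+\gamma$.

The algorithm, called GAUSS-MEAN, receives $X_1,\dots,X_n\in\mathbb R^d$, a bound $r$ on the diameter of their support, and $\varepsilon,\delta\in(0,1]$.

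> **Algorithm GAUSS-MEAN**
>
> 1. Set $\gamma=\varepsilon/20$, $\ell=\log(10nd/\delta)$, $n_0=\lceil\gamma n\rceil$, $t=(1-3\gamma)n$ and $\rho=Rr^2\ell/\gamma$.
> 2. Compute $m=\frac1{n_0}\sum_{i\le n_0}X_i$ and $\hat\Gamma=\frac1{n_0}\sum_{i\le n_0}(X_i-m)(X_i-m)^\top$.
> 3. Let $B=(1+4\gamma)\,n\hat\Gamma+4\rho I$.
> 4. Draw $N\sim\mathrm{Poisson}(t)$ and independent multipliers $(W_i,V_i)$.
> 5. With $a_i=X_{n_0+i}-m$, let $D=B-\sum_{i\le N}V_ia_ia_i^\top$.
> 6. Return $\hat S=B/t^2$ and $\hat\mu=m+\frac1t\big(\sum_{i\le N}W_ia_i+D^{1/2}Z\big)$.
>
> If $N>n-n_0$ or $D\not\succeq0$, return $\hat\mu=m$ instead.

Apart from drawing scalar random variables, this takes $O(nd^2)$ arithmetic operations and one matrix square root.

## 3. Main Results

Below, $c,C>0$ are universal constants that may change from line to line, and $\ell=\log(10nd/\delta)$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with unknown mean $\mu$, unknown covariance $\Gamma$, and support of diameter at most $r$. If $n\ge800\,\ell/\varepsilon^2$, then GAUSS-MEAN returns a $\delta$-Gaussian estimate of $\mu$. With probability at least $1-\delta$,*
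$$\hat S\preceq(1+\varepsilon)\frac{\Gamma}{n}+\frac{Cr^2\ell^4}{\varepsilon^3n^2}\,I .$$

The dimension enters only through $r$ and a logarithm. The next result shows that the dependence on $r$, $n$ and $\varepsilon$ cannot be improved beyond logarithms.

Let $\mathcal P(r)$ be the class of distributions on $\mathbb R^d$ with support of diameter at most $r$ and $\Gamma\preceq I$. Let $\varepsilon^*$ be the infimum of those $\varepsilon\ge0$ for which some randomized estimator based on $n$ observations has, throughout $\mathcal P(r)$, a law within total variation distance $\delta$ of $\mathcal N(\mu,(1+\varepsilon)I/n)$.

**Theorem 2.** *If $r\ge3$, $n\ge Cr^2\ell^4$ and $\delta\le(r^2/n)^{10}$, then*
$$c\,(r^2/n)^{1/3}\le\varepsilon^*\le C\,(r^2\ell^4/n)^{1/3}.$$
*The upper bound holds without the restriction on $\delta$.*

For $r^2\asymp d$, the price of Gaussian errors is therefore a fraction $(d/n)^{1/3}$ of the sample, up to logarithms.

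The third result concerns regression, where every observation may have its own noise law.

**Theorem 3.** *Fix $x_1,\dots,x_n\in\mathbb R^d$ with $H=\sum_ix_ix_i^\top$ invertible. Let $Y_i\in[0,1]$ be independent, with means $\theta^\top x_i$ and unknown variances $\sigma_i^2$. Let*
$$\Gamma=H^{-1}\Big(\sum_i\sigma_i^2x_ix_i^\top\Big)H^{-1}$$
*be the covariance of the least-squares estimator. If*
$$\max_i\,x_i^\top H^{-1}x_i\le c\,(\varepsilon/\ell)^5,$$
*then there is a $\delta$-Gaussian estimate $(\hat\theta,\hat S)$ of $\theta$ such that $\hat S\preceq\Gamma+\varepsilon H^{-1}$ with probability at least $1-\delta$.*

The leverages $x_i^\top H^{-1}x_i$ average to $d/n$. For balanced designs the condition therefore reads $n\ge Cd(\ell/\varepsilon)^5$, while $n\ge d$ is needed just to identify $\theta$.

**Remark 1 (padding).** Let $S'$ be a positive semidefinite function of $\hat S$, possibly constant. Add $(S'-\hat S)^{1/2}Z$ to the estimate whenever $S'\succeq\hat S$. This gives a $\delta'$-Gaussian estimate with covariance $S'$, where $\delta'=\delta+\mathbb P(S'\not\succeq\hat S)$.

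**Remark 2.** Suppose that a bound $\sigma_i^2\le\sigma^2$ is known in Theorem 3. Pad to $(\sigma^2+\varepsilon)H^{-1}$ and let $\mathbf X$ be the design matrix. Then
$$\tilde Y=\mathbf X\hat\theta+\sqrt{\sigma^2+\varepsilon}\,(I-\mathbf XH^{-1}\mathbf X^\top)Z$$
is within $2\delta$ of $\mathcal N(\mathbf X\theta,(\sigma^2+\varepsilon)I_n)$. So the whole data set can be replaced by one with the same design, the same unknown $\theta$, and i.i.d. Gaussian noise.

We now outline the proofs. Think of $B$ as a stock of Gaussian noise. Processing an observation $a$ adds $Wa$ to the sum and removes $Vaa^\top$ from the stock. The multiplier is chosen so that the combined effect on the output law is *linear* in $a$, up to an error $O(e^{-\ell})$ (Lemma 4). Averaging over $a$ then leaves nothing of its distribution except the mean. A Poisson number of such linear steps composes to a translation (Lemma 5).

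It remains to see that the stock does not run out. This is a statement in operator norm, and it needs only a nearly linear sample size. On a fixed design the Poisson argument is not available. We replace it by a correction that uses an earlier Gaussian estimate, and we obtain that estimate from a contracting iteration.

## 4. Proof

Section 4.1 collects concentration bounds and Section 4.2 analyzes the multipliers. The three theorems are proved in Sections 4.3–4.5. Constants in $O(\cdot)$ are universal.

### 4.1. Preliminaries and notation

We use the matrix Chernoff bound in the following form.

**Lemma 1.** *Let $A_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le\Lambda$. Let $M=\sum_i\mathbb EA_i$ and $0<\gamma\le1$. Each of the two inequalities*
$$\pm\Big(\sum_iA_i-M\Big)\preceq\gamma M+\frac{\Lambda\ell}{\gamma}I$$
*fails with probability at most $de^{-\ell}$.*

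*Proof.* Let $\lambda=\pm\gamma/\Lambda$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\log\mathbb Ee^{\lambda A_i}\preceq\mathbb Ee^{\lambda A_i}-I\preceq(\lambda+\lambda^2\Lambda)\mathbb EA_i .$$
For symmetric matrices $F$ (fixed) and $A$ (random), $\mathbb E\operatorname{tr}e^{F+A}\le\operatorname{tr}e^{F+\log\mathbb Ee^A}$ [17, Corollary 3.3]. Using this once for each $i$ gives
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_iA_i-(\lambda+\lambda^2\Lambda)M\Big)\le d .$$
Apply Markov's inequality. □

**Lemma 2.** *Let $m$ and $\hat\Gamma$ be computed from $n_0$ observations as in Step 2, and put $\kappa=r^2\ell/(\gamma n_0)$. With probability at least $1-(2d+1)e^{-\ell}$,*
$$\|\mu-m\|^2\le\kappa,\qquad(1-\gamma)\Gamma-2\kappa I\preceq\hat\Gamma\preceq(1+\gamma)\Gamma+\kappa I.\tag{1}$$

*Proof.* We have $\mathbb E\|\mu-m\|\le r/\sqrt{n_0}$. By the bounded differences inequality, $\|\mu-m\|$ exceeds its mean by $r\sqrt{\ell/(2n_0)}$ with probability at most $e^{-\ell}$. This gives the first claim. For the second, apply Lemma 1 to the matrices $(X_i-\mu)(X_i-\mu)^\top$, whose average is $\hat\Gamma+(\mu-m)(\mu-m)^\top$. □

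We also need two Gaussian computations. Let $0\le v\le1$, $|g|\le1$ and $z=w/R$. Expanding the squares gives
$$\log\frac{\varphi_{R-v}(w-g)}{\varphi_R(w)}=\frac{R}{R-v}\Big(gz-\frac{vz^2}{2}\Big)+\frac12\log\frac{R}{R-v}-\frac{g^2}{2(R-v)}.\tag{2}$$
Next, $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for scalar $Z$, and $(b-1)^2/(2R)\ge\ell-\zeta$. Hence
$$\int_{|w|>b}\varphi_{R-v}(w-g)\,dw\le2e^{-\ell},\qquad\int_{|w|>b}\Big(1+\frac{|w|}R\Big)\varphi_R(w)\,dw\le2e^{-\ell}.\tag{3}$$

### 4.2. The effect of the multipliers

**Lemma 3.** *The function $q$ is positive on $[-b,b]$. The density of $W+\sqrt{R-V}\,Z$ is within $8e^{-\ell}$ in $L^1$ of $(1+w/R)\varphi_R(w)$.*

*Proof.* Let $|w|\le b$, so that $|z|\le\zeta$. Use (2) with $g=v=1$. Its last two terms have a nonpositive sum, so
$$\log\frac{(1-p)\varphi_{R-1}(w-1)}{\varphi_R(w)}<-p+z-\frac{z^2}2+\frac{\zeta}{R-1}\le z-\frac{z^2}{2}-\zeta^3\le\log(1+z).$$
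This proves positivity.

Let $p'=\int_{-b}^bq$. The difference of the two functions in the statement is $(p/p')\,q\,\mathbf 1_{[-b,b]}-q$. Since $\int_{\mathbb R}q=p$, its $L^1$ norm is at most $2\int_{|w|>b}|q|$. By (3) this is at most $8e^{-\ell}$. □

Fix a measurable $f:\mathbb R^d\to[-1,1]$. For $D\succ0$ define
$$u(y,D)=\mathbb Ef(y+D^{1/2}Z).$$
This function is smooth in $y$, and $\nabla$ denotes its gradient in $y$.

**Lemma 4.** *For every fixed vector $a$ and every $D\succ Raa^\top$,*
$$\big|\mathbb E\,u(y+Wa,\,D-Vaa^\top)-u(y,D)-a^\top\nabla u(y,D)\big|\le8e^{-\ell}.$$

*Proof.* Let $F(w)=u(y+wa,D-Raa^\top)$, so that $|F|\le1$. For $0\le v<R$ and real $g$,
$$\begin{aligned}u(y+ga,D-vaa^\top)&=\int F(w)\,\varphi_{R-v}(w-g)\,dw,\\ a^\top\nabla u(y,D)&=\int F(w)\,\frac wR\,\varphi_R(w)\,dw.\end{aligned}\tag{4}$$
The first identity holds because the covariances of independent Gaussians add. The second is its derivative in $g$ at $g=v=0$. The expectation in the statement therefore equals $\mathbb EF(W+\sqrt{R-V}Z)$, and Lemma 3 finishes the proof. □

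**Lemma 5.** *Let $a_1,a_2,\dots$ be i.i.d. with mean $\alpha$ and $\|a_i\|\le r$. Let $N\sim\mathrm{Poisson}(t)$ and the multipliers be independent of these vectors and of each other. Fix $B\succ0$ and put $D=B-\sum_{i\le N}V_ia_ia_i^\top$. Suppose that*
$$\Xi=\sum_{i\le N}W_ia_i+D^{1/2}Z\quad\text{on the event}\quad E=\{D\succeq2Rr^2I\}.$$
*Then the law of $\Xi$ is within total variation distance $4te^{-\ell}+\mathbb P(E^c)$ of $\mathcal N(t\alpha,B)$.*

*Proof.* We may assume $B\succeq2Rr^2I$, since otherwise $E$ is empty. Let $(N_s)_{s\le t}$ be a unit-rate Poisson process with $N_t=N$, and put
$$y_s=\sum_{i\le N_s}W_ia_i+(t-s)\alpha,\qquad D_s=B-\sum_{i\le N_s}V_ia_ia_i^\top .$$
Let $\tau$ be the first time at which $D_s\succeq2Rr^2I$ fails, or $t$ if it never does. One jump removes at most $Rr^2I$. So $D_s\succeq Rr^2I$ for $s\le\tau$, and $u$ and $\nabla u$ are bounded along the stopped path.

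Dynkin's formula gives
$$\mathbb E\,u(y_\tau,D_\tau)-u(t\alpha,B)=\mathbb E\int_0^\tau\mathcal Lu(y_s,D_s)\,ds,$$
where
$$\mathcal Lu(y,D)=\mathbb E\,u(y+Wa_1,D-Va_1a_1^\top)-u(y,D)-\alpha^\top\nabla u(y,D).$$
Average Lemma 4 over $a_1$. The gradient terms cancel, so $|\mathcal Lu(y_s,D_s)|\le8e^{-\ell}$ for $s<\tau$.

The process $D_s$ is nonincreasing, so $\tau=t$ on $E$. On that event $u(y_\tau,D_\tau)$ is the average of $f(\Xi)$ over $Z$. Hence
$$|\mathbb Ef(\Xi)-u(t\alpha,B)|\le8te^{-\ell}+2\,\mathbb P(E^c).$$
The total variation distance is half the supremum of the left side over $f$. □

### 4.3. Bounding the covariance: proof of Theorem 1

Extend the sample to an infinite i.i.d. sequence. Since $n\ge2\ell/\gamma^2$, we have $n-n_0\ge t+\gamma n$. The Poisson tail bound gives
$$\mathbb P(N>n-n_0)\le\exp\Big(-\frac{\gamma^2n^2}{2(t+\gamma n)}\Big)\le e^{-\ell}.$$

Condition on the first $n_0$ observations and suppose that (1) holds. The $a_i$ are i.i.d. with mean $\alpha=\mu-m$. They satisfy $\|a_i\|\le r$, because $m$ lies in the convex hull of the support. Moreover,
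$$\mathbb E\,a_1a_1^\top=\Gamma+\alpha\alpha^\top\preceq\frac{\hat\Gamma+3\kappa I}{1-\gamma}.$$
Apply Lemma 1 with $\Lambda=Rr^2$. With probability at least $1-de^{-\ell}$,
$$\sum_{i\le n}V_ia_ia_i^\top\preceq\frac{(1+\gamma)^2}{1-\gamma}\,n(\hat\Gamma+3\kappa I)+\rho I\preceq(1+4\gamma)n\hat\Gamma+2\rho I .$$
The last step uses $6n\kappa\le6r^2\ell/\gamma^2\le\rho$. If also $N\le n$, then $D\succeq2\rho I\succeq2Rr^2I$.

Lemma 5 now compares the conditional law of $\hat\mu$ with $\mathcal N(m+\alpha,B/t^2)=\mathcal N(\mu,\hat S)$. Note that $\hat S$ depends only on the first $n_0$ observations. Counting all the exceptional events, the total error is at most $(4n+3d+3)e^{-\ell}\le\delta$.

Finally, under (1),
$$\hat S\preceq\frac{(1+4\gamma)(1+\gamma)}{(1-3\gamma)^2}\,\frac\Gamma n+\frac{5\rho}{t^2}I .$$
The first factor is at most $1+20\gamma=1+\varepsilon$, and $\rho=32r^2\ell^4/\gamma^3$. □

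### 4.4. The optimal rate: proof of Theorem 2

For the upper bound, apply Theorem 1 with $\delta/2$ and $\varepsilon=C(r^2\ell^4/n)^{1/3}$, and pad to $(1+2\varepsilon)I/n$.

For the lower bound, take an estimator that achieves some $\varepsilon\in[0,1]$. We show that Gaussianity determines the low moments of the noise it adds to the sample mean, and that these moments are impossible when $\varepsilon$ is small.

Put $h=r/\sqrt n$. By assumption $h$ is below any prescribed constant, and $\delta\le h^{20}$. We use only the first coordinate, with observations $r\xi_i$ where $\xi_i\sim\mathrm{Bernoulli}(\pi)$. Let $\pi_0<1/2$ solve $r^2\pi_0(1-\pi_0)=1$. Every $\pi\le\pi_0$ gives a member of $\mathcal P(r)$. Expectations below are under $\pi_0$.

Let $A=h\sum_i(\xi_i-\pi_0)$ and $\Psi(\lambda)=\log\mathbb Ee^{\lambda A}$. The cumulants of $A$ are
$$\kappa_2=1,\qquad\kappa_3=h\sqrt{1-4/r^2}\ge0.7h,\qquad\kappa_4=h^2(1-6/r^2)\ge0.$$
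Also $\Psi(\lambda)\le\lambda^2$ for $|\lambda|\le3$.

For $\lambda\in[-1,0]$, tilting by $e^{\lambda A-\Psi(\lambda)}$ gives an i.i.d. Bernoulli sample with parameter $\pi_\lambda\le\pi_0$, and $\sqrt n\,r(\pi_\lambda-\pi_0)=\Psi'(\lambda)$. On this interval $\Psi^{(k)}=O(nh^k\pi_0)=O(1)$ for $2\le k\le6$, and $|\Psi'|\le1$.

Let $A'$ be $\sqrt n(\hat\mu_1-r\pi_0)$ clipped to $[-1/h,1/h]$. For $0\le j\le4$ define
$$F_j(\lambda)=\mathbb E\big[A'^je^{\lambda A}\big]-e^{\Psi(\lambda)}\,\mathbb E\big(\Psi'(\lambda)+\sqrt{1+\varepsilon}\,Z\big)^j .$$
The guarantee of the estimator under $\pi_\lambda$ and the Gaussian tail bound give
$$|F_j(\lambda)|=O(h^{-4}\delta+h^{15})=O(h^{15}),\qquad-1\le\lambda\le0.$$
For the same reason $\mathbb EA'^8=O(1)$. By Cauchy–Schwarz and the bounds on $\Psi$, it follows that $F_j^{(5)}=O(1)$ on $[-1,0]$.

The fourth-order Taylor polynomial of $F_j$ at zero is therefore $O(h^{15})$ on $[-h^3,0]$. Rescale this interval to $[-1,0]$ and use the equivalence of norms on quartic polynomials. This yields
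$$F_j^{(i)}(0)=O(h^{15-3i})=O(h^3),\qquad0\le i\le4.$$

So, up to $O(h^3)$, the mixed moments $\mathbb E[A'^jA^i]$ with $i,j\le4$ are the derivatives $\partial_z^j\partial_\lambda^i$ at the origin of
$$\exp\big((1+\varepsilon)z^2/2+z\Psi'(\lambda)+\Psi(\lambda)\big).$$
Setting $\lambda=-z$ gives the first four moments of $\Delta=A'-A$. The exponent becomes $\varepsilon z^2/2+\kappa_3z^3/3-\kappa_4z^4/8+O(z^5)$, so
$$\mathbb E\Delta^2=\varepsilon+O(h^3),\qquad\mathbb E\Delta^3=2\kappa_3+O(h^3),\qquad\mathbb E\Delta^4=3\varepsilon^2-3\kappa_4+O(h^3).$$
By Cauchy–Schwarz,
$$h^2\le(\mathbb E\Delta^3)^2\le\mathbb E\Delta^2\;\mathbb E\Delta^4\le3\varepsilon^3+O(h^3).$$
Hence $\varepsilon^3\ge h^2/6$. □

### 4.5. Fixed designs: proof of Theorem 3

By Lemma 4, a single response with mean $\nu$ at the point $x$ produces $u+\nu x^\top\nabla u$. What we need is $u(y+\nu x,D)$. The following lemma, proved in Appendix A, supplies the difference from a Gaussian observation of $\nu$.

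**Lemma 6.** *Let $\omega>0$ and $g_0=3\omega\sqrt\ell$. Assume $g_0\le1$ and $g_0^2\zeta^2\le cp$. There is a function $Q(g,U)$, which is $(C\gamma/p)$-Lipschitz in $g$, with the following property. Let $G\sim\mathcal N(\nu,\omega^2)$ with $|\nu|\le\omega$, and let $U$ be independent and uniform on $(0,1)$. Then the density of $Q(G,U)$ is within $Ce^{-\ell}/p$ in $L^1$ of*
$$\varphi_R(w)+\frac1p\Big[\varphi_R(w-\nu)-\Big(1+\frac{\nu w}R\Big)\varphi_R(w)\Big].\tag{5}$$

Change coordinates so that $H=I$, and let $h=\max_i\|x_i\|$. Take $\gamma$ to be a small constant multiple of $\varepsilon$, and replace $\ell$ by a large constant multiple of itself. It then suffices to bound all errors by $O(n^2e^{-\ell})$, and we call such errors *negligible*. Put
$$J=\lceil\ell\rceil,\qquad\beta=\frac{\gamma}{J+1},\qquad\omega^2=\frac{12p}{\beta}.$$
If the constant in the theorem is small enough, then
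$$h^2\ell\le\gamma\beta p.\tag{6}$$
Since $nh^2\ge d$, each of $d$, $J$ and $1/\gamma$ is at most $n$. Also $\omega=O(\gamma/\ell)$ and $g_0^2\zeta^2/p=O(\gamma)$, so Lemma 6 applies.

*Step 1: blocks and pilot.* Assign the indices independently to blocks $I_0,\dots,I_{J+1}$, with probabilities $\beta_j=\beta$ for $j\le J$ and $\beta_{J+1}=1-\gamma$. Define
$$H_j=\sum_{i\in I_j}x_ix_i^\top,\qquad m=H_0^{-1}\sum_{i\in I_0}Y_ix_i,\qquad\hat\Gamma=\frac1\beta\sum_{i\in I_0}(Y_i-m^\top x_i)^2x_ix_i^\top,$$
and let $\nu_i=x_i^\top(\theta-m)$. Outside a negligible event, for all $i$ and $j$,
$$\|H_j-\beta_jI\|\le2\gamma\beta_j,\qquad|\nu_i|\le h\sqrt{\ell/\beta}\le\omega,\qquad\|\hat\Gamma-\Gamma\|=O(\gamma).\tag{7}$$
The first bound follows from Lemma 1 and (6). The second is Hoeffding's inequality, since the squared coefficients of the responses in $\nu_i$ sum to $x_i^\top H_0^{-1}x_i\le2h^2/\beta$. For the third, apply Lemma 1 to the matrices $\mathbf 1_{\{i\in I_0\}}(Y_i-\mathbb EY_i)^2x_ix_i^\top$. Replacing $\mathbb EY_i$ by $m^\top x_i$ changes each square by at most $3\omega$.

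From now on, condition on the blocks and on the responses in $I_0$, and assume (7). Put
$$B_j=\beta I\quad(1\le j\le J),\qquad B_{J+1}=\hat\Gamma+C_1\gamma I,\qquad S_j=H_j^{-1}B_jH_j^{-1},$$
where $C_1$ is a large constant, and let $S_0=0$. Then $\|S_j\|\le4/\beta$ for $j\le J$. The reported covariance is $\hat S=S_{J+1}$. Since $\|\Gamma\|\le1/4$, (7) gives $\|\hat S-\Gamma\|=O(\gamma)\le\varepsilon$.

*Step 2: the iteration.* Start from $\theta_0=m$. For $j=1,\dots,J+1$, mark each index of $I_j$ independently with probability $p$. Let $M_j$ be the matrix whose rows are the marked $x_i^\top$, and generate
$$(G_i)_{i\text{ marked}}=M_j(\theta_{j-1}-m)+(\omega^2I-M_jS_{j-1}M_j^\top)^{1/2}Z_j'.\tag{8}$$
Let $\xi_i=(Y_i-m^\top x_i)/(1-p)$. With independent multipliers and uniform variables $U_i$, set
$$(W_i',V_i')=\begin{cases}(W_i\xi_i,\ V_i\xi_i^2)&\text{if }i\text{ is unmarked},\\(Q(G_i,U_i),\ R)&\text{if }i\text{ is marked}.\end{cases}$$
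Then put
$$D_j=B_j-\sum_{i\in I_j}V_i'x_ix_i^\top,\qquad\theta_j=m+H_j^{-1}\Big(\sum_{i\in I_j}W_i'x_i+D_j^{1/2}Z_j\Big).$$
The estimate is $\hat\theta=\theta_{J+1}$. If an inverse or a square root is undefined, the output is arbitrary.

The matrices $M_j$ and $D_j$ do not depend on $\theta_{j-1}$. Outside a negligible event, for all $j\ge1$,
$$\|M_j\|^2\le3p\beta_j,\qquad D_j\succeq\gamma\beta_jI\succeq8Rh^2I.\tag{9}$$
The first bound is Lemma 1 with (6). It makes the square root in (8) well defined.

For the second, note that $|\xi_i|\le2$, $V_i'\le4R$ and $\mathbb EV_i'\le\sigma_i^2+O(\gamma)$. Lemma 1 and (6) give
$$\sum_{i\in I_j}V_i'x_ix_i^\top\preceq\sum_{i\in I_j}\sigma_i^2x_ix_i^\top+O(\gamma\beta_j)I .$$
The sum on the right is at most $H_j/4$, which handles $j\le J$. It is also at most $\Gamma$, which handles $j=J+1$.

*Step 3: a Gaussian input gives a Gaussian output.* Suppose that $\theta_{j-1}\sim\mathcal N(\theta,S_{j-1})$, independently of the responses and the randomness of block $j$. Given marks satisfying (9), the variables in (8) are independent with laws $\mathcal N(\nu_i,\omega^2)$. At a cost of $de^{-\ell}$, we may therefore suppose that every $i\in I_j$ carries such a $G_i$, independent of the marks and of the rest of the block.

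Let $D\succeq8Rh^2I$ and abbreviate $u=u(y,D)$. Use Lemma 4 when $i$ is unmarked, and Lemma 6 with (4) when it is marked. Since $(1-p)\mathbb E\xi_i=\nu_i$,
$$\begin{aligned}\mathbb E\,u(y+W_i'x_i,\,D-V_i'x_ix_i^\top)&=\big[(1-p)u+\nu_ix_i^\top\nabla u\big]\\&\quad+\big[pu+u(y+\nu_ix_i,D)-u-\nu_ix_i^\top\nabla u\big]+O(e^{-\ell})\\&=u(y+\nu_ix_i,D)+O(e^{-\ell}).\end{aligned}$$
Consider the following process in $k$, with all sums taken over $I_j$:
$$u\Big(\sum_{i\le k}W_i'x_i+\sum_{i>k}\nu_ix_i,\ \ B_j-\sum_{i\le k}V_i'x_ix_i^\top\Big).$$
Stop it when its second argument first fails to dominate $8Rh^2I$. Each increment has conditional mean $O(e^{-\ell})$.

As in Lemma 5, it follows that $\sum_iW_i'x_i+D_j^{1/2}Z_j$ is within $O((|I_j|+d)e^{-\ell})$ of $\mathcal N(H_j(\theta-m),B_j)$. Equivalently, $\theta_j$ is that close to $\mathcal N(\theta,S_j)$.

*Step 4: the starting point is forgotten.* Run a second copy $(\theta_j^*)$ with the same data and randomness, started from $\theta_0^*=\theta$. This starting point has law $\mathcal N(\theta,S_0)$. By Step 3 and induction, the distance between the law of $\theta_{J+1}^*$ and $\mathcal N(\theta,\hat S)$ is negligible.

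The two copies differ only through the variables $G_i$. Under (9), the Lipschitz bound of Lemma 6 gives
$$\|\theta_j-\theta_j^*\|\le\|H_j^{-1}\|\,\|M_j\|^2\,\frac{C\gamma}p\,\|\theta_{j-1}-\theta_{j-1}^*\|\le e^{-1}\|\theta_{j-1}-\theta_{j-1}^*\|.$$
Also $\|\theta_0-\theta_0^*\|^2=\sum_i\nu_i^2\le n$.

Condition on everything except $Z_{J+1}$. The two outputs are then Gaussian with a common covariance at least $(\gamma/2)I$, and their means differ by at most $\sqrt n\,e^{-J}$. Their total variation distance is at most $\sqrt{2n/\gamma}\,e^{-\ell}$, which is negligible. □

## 5. Illustration

We return to the problem of [1]. There are $K$ options with distributions on $[0,1]$ and mean vector $\mu$. The learner chooses the option behind each of at most $n$ observations.

**Corollary 1.** *Let $\ell=\log(10nK/\delta)$ and $n\ge CK\ell/\varepsilon^3$. Some active learner returns a $\delta$-Gaussian estimate $(\hat\mu,\hat vI)$ of $\mu$ such that, with probability at least $1-2\delta$,*
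$$\hat v\le(1+\varepsilon)\frac{\Sigma^2}n+\frac{CK^2\ell^4}{\varepsilon^5n^2}.$$

*Proof.* Let $\gamma=\varepsilon/20$, $T_0=\lceil\gamma n/K\rceil$ and $\kappa=\ell/(\gamma T_0)$. Observe each option $T_0$ times. From the empirical variances $\hat\sigma_k^2$ form $\bar\sigma_k^2=(\hat\sigma_k^2+2\kappa)/(1-\gamma)$. By Lemma 2, with probability at least $1-\delta$,
$$\sigma_k^2\le\bar\sigma_k^2\le\frac{(1+\gamma)\sigma_k^2+3\kappa}{1-\gamma}\quad\text{for all }k.$$

Take $T_k=T_0+\lfloor(1-4\gamma)n\,\bar\sigma_k^2/\sum_j\bar\sigma_j^2\rfloor$ new observations from option $k$. The total is at most $n$. Apply Theorem 1 to each option with parameters $\gamma$ and $\delta/K$. With probability at least $1-2\delta$, all the reported variances satisfy
$$\hat S_k\le\frac{(1+\gamma)\sum_j\bar\sigma_j^2}{(1-4\gamma)n}+\frac{C\ell^4}{\gamma^3T_0^2},$$
which is at most the stated bound. The $K$ estimates are independent given the first stage. Pad them to $\hat v=\max_k\hat S_k$. □

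For every loss $\phi:\mathbb R^K\to[0,1]$, convex or not, we get
$$\big|\mathbb E\phi(\hat\mu-\mu)-\mathbb E\phi(\sqrt{\hat v}\,Z)\big|\le\delta .$$
The learner does not need to know $\phi$, and the smallest variance plays no role. For a fixed problem with $\Sigma>0$, one can take $\delta=\exp(-n^{1/5})$ and let $\varepsilon\to0$ slowly. The bound on $\hat v$ is then $(1+o(1))\Sigma^2/n$.

## 6. Related Work

The allocation problem of [1] was developed by Carpentier et al. [6] and by Aznag, Cummings and Elmachtoub [2, 3]. These works bound mean squared errors or norms of the vector of variances. For squared loss their second-order terms are smaller than the one in Corollary 1, which controls the whole law of the error.

Normal approximation of sums in growing dimension is well studied. For isotropic vectors of length $O(\sqrt d)$, Bentkus [4] obtains the error $O(d^{7/4}/\sqrt n)$ on convex sets. Eldan, Mikulincer and Zhai [9] obtain $d/\sqrt n$ in quadratic transport distance, up to a logarithm. Portnoy [14] showed that the approximation can fail when $d^2/n\to\infty$. We avoid this barrier by changing the estimator and accepting a slightly larger covariance.

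In the comparison of experiments, Carter [7] bounds the distance between multinomial and normal experiments by $O(d\log d/\sqrt n)$ when the cell probabilities are comparable. Grama and Nussbaum [10] treat smooth regression functions with a known noise family. Those comparisons go in both directions. Ours goes in one, but needs no model for the noise beyond boundedness. Scalar estimators with an exactly known error law go back to Stein [16] for normal data, and Huber [11] obtained one for the relative error of a bounded mean.

The closest technique is that of Lou, Bresler and Pananjady [12]. They map Laplace, Erlang and uniform location families to Gaussian and other targets by truncating a nearly positive signed kernel. Lemmas 3 and 6 use this idea. In their setting the source law is known up to a shift, and the high-dimensional reductions act on independent coordinates.

Several other ingredients are borrowed:

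- Turning linear factors into an exponential with a Poisson count is the Poisson estimator [5].
- Subtracting an empirical covariance from added noise is used in stochastic gradient sampling [8].
- Multipliers chosen for their higher moments appear in the wild bootstrap [13].
- Applying a correction rarely, with inverse probability weight, is a standard debiasing device [15].
- The one-at-a-time replacement in Section 4.5 is Lindeberg's.

To our knowledge, the multiplier of Section 2, the resulting dimension-free reduction, the cube-root lower bound and the fixed-design construction are new.

## 7. Conclusions and Future Work

We showed that bounded noise of unknown law can be exchanged for Gaussian noise of nearly the same covariance, as soon as the sample size exceeds the dimension by logarithmic factors. This holds for means of vectors of length $O(\sqrt d)$ and for heteroscedastic regression on balanced fixed designs. For means, we determined the cost of the exchange up to logarithms.

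Several questions remain. Our constants are large, and we do not claim that the powers of $\ell$, or the power of $\varepsilon$ in Theorem 3, are optimal. It is natural to ask whether $n\ge C_\varepsilon\,d\log(d/\delta)$ suffices. The guarantees on losses are additive in $\delta$, so they do not identify the best exponent for a loss that vanishes near zero and has exponentially small risk. Finally, Theorem 3 applies to each stage of a design chosen in stages, provided the stage meets the leverage condition. It does not cover a design that changes after every response.

## A. The correction lemma

*Proof (Lemma 6).* For real $g$ define
$$q_g(w)=\varphi_R(w)+\frac1p\Big[\varphi_{R-\omega^2}(w-g)-\Big(1+\frac{gw}R\Big)\varphi_R(w)\Big].$$
Then $\int q_g=1$, and $\mathbb Eq_G$ equals (5) exactly.

Let $|g|\le g_0$, $|w|\le b$ and $z=w/R$, and put $L_g=\varphi_{R-\omega^2}(w-g)/\varphi_R(w)$. By (2), $\omega\le g_0$ and $1/R\le\zeta^2$,
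$$\log L_g=gz+O(g_0^2\zeta^2),\qquad\partial_g\log L_g=z+O(g_0\zeta^2).$$
So $q_g=(1+e_g)\varphi_R$, where $e_g=(L_g-1-gz)/p$ satisfies
$$|e_g|=O(g_0^2\zeta^2/p)\le\tfrac12,\qquad|\partial_ge_g|=O(g_0\zeta^2/p).$$

Let $\bar q_g$ be $q_g$ restricted to $[-b,b]$ and normalized, with distribution function $\Phi_g$. Define $Q(g,U)=\Phi_{\bar g}^{-1}(U)$, where $\bar g$ is $g$ clipped to $[-g_0,g_0]$.

On $[-b,b]$ the density $\bar q_g$ is within constant factors of $\varphi_R$, and $\partial_g\log\bar q_g=O(g_0\zeta^2/p)$. Integrate over the smaller of the two tails and use Mills' ratio:
$$|\partial_g\Phi_g(w)|\le\frac{Cg_0\zeta^2}p\min\{\Phi_g(w),1-\Phi_g(w)\}\le\frac{Cg_0\zeta^2\sqrt R}{p}\,\bar q_g(w).$$
By implicit differentiation, $Q$ is Lipschitz in $g$ with constant $Cg_0\zeta^2\sqrt R/p$. This is at most $C\gamma/p$, because $\zeta^2\sqrt R=\zeta\sqrt{2\ell}\le\gamma$.

The density of $Q(G,U)$ is $\mathbb E\bar q_{\bar G}$, and it remains to compare it with $\mathbb Eq_G$. For $|g|\le g_0$, (3) gives
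$$\|\bar q_g-q_g\|_1\le2\int_{|w|>b}|q_g|=O(e^{-\ell}/p).$$
For every $g$ we have $\|q_g\|_1=O((1+|g|)/p)$. Since $g_0-|\nu|\ge2\omega\sqrt\ell$, the event $|G|>g_0$ has probability at most $e^{-2\ell}$. By Cauchy–Schwarz it also contributes $O(e^{-\ell}/p)$. □
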